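# A maximum principle with state constraints for discontinuous vector fields with a Lipschitz Picard map

Claude

*Autonomous unpublished manuscript*

**Abstract—**We prove a version of the Pontryagin Maximum Principle with state-space constraints in which the reference vector field may jump across the reference trajectory. The fields are bounded and Borel, the time interval is fixed, and the cost is in Mayer form. For the reference field, it suffices that its Picard map be Lipschitz, with any constant, on the nearby arcs whose velocities are close to a convex envelope of its values. This includes Lipschitz fields and fields of bounded directional variation, whose transversal surfaces of discontinuity may be non-smooth, intersecting, and dense. The other fields need only be integrally continuous, locally and on a convex set of velocities having the reference velocity in its interior. The Hamiltonian inequality then holds almost everywhere, with no assumption of approximate continuity. The adjoint equation takes its classical form after the time axis is stretched, and contains Snell's law.

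## I. INTRODUCTION

In [1], [2], [3], Sussmann extended the classical proof of the Maximum Principle, by needle variations and a topological argument, to very irregular data. The version in [1] allows state-space constraints and *integrally continuous* vector fields. For these, the Picard map $\xi\mapsto\int f(\xi(s),s)\,ds$ is continuous although $f$ need not be.

Two further requirements keep the discontinuities away from the reference trajectory. First, the reference field must have an integrably bounded variational generator. A displacement $h$ of the state then changes the integral of the velocity by $o(|h|)$ over a time interval of length $O(|h|)$. Crossing a surface of discontinuity changes it by an amount of order $|h|$, so even Snell's law of refraction is excluded. Second, the Hamiltonian inequality is asserted only at points of approximate continuity, and there may be none (Remark 4.3).

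Jumps across the reference trajectory are treated by the hybrid maximum principles [4], [5], [6], [7], which need a finite switching structure. The non-smooth principles of [8], [9], [10] need Lipschitz dependence on the state. Yet Bressan [11] proved that the Cauchy problem is well posed for fields of bounded directional variation, whose jumps can be dense; see [12] for their role in conservation laws. We know of no maximum principle for that class.

Here we prove one for the larger class of bounded *integrally Lipschitz* fields, those whose Picard map is Lipschitz near the reference trajectory. We also combine this class with the variational generators of [1], and remove approximate continuity.

After the preliminaries of §II, we show in §III that the integrally Lipschitz fields are exactly those admitting regularizations whose Jacobians are bounded in $L^1$ along arcs, and compute the limits of these Jacobians in examples. In §IV we show that integral continuity alone yields the expansion of a needle variation at almost every time. The main theorem is stated in §V and proved in §VI.

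*Remark 1.1:* The proof compares needle variations with a regularized and weakly forced equation. If that equation has no approximate multipliers, a fixed point argument produces a better feasible trajectory. Defining a derivative through smooth approximations is Warga's idea [9], and regularization was applied to hybrid problems in [6]. Combining such derivatives with differential quotients is in the spirit of [2]. The stretching of time is the graph completion of [13]. Our treatment of the constraints follows the constraint indicator maps of [1]. ■

*Remark 1.2:* Our hypothesis is a transversality condition, and sliding along a discontinuity is not covered. We also do not treat the unbounded data, semicontinuous Lagrangians, and more general terminal conditions allowed in [1]. ■

## II. NOTATIONAL PRELIMINARIES AND BACKGROUND

We fix $I=[a,b]$ and a Lipschitz map $\xi_*:I\to\mathbb R^n$. Vectors are columns, covectors are rows, and $\|\cdot\|$ is the sup norm.

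**Fields and arcs.** The *$r$-tube* is $\{(x,t):t\in I,\ |x-\xi_*(t)|\le r\}$. A *field* is a bounded Borel map from some tube to $\mathbb R^n$. An *arc* is a Lipschitz map from a compact subinterval of $I$ to $\mathbb R^n$. For any map $g$ on a tube we write $g[\xi](t)=g(\xi(t),t)$. An arc is a *solution* of $f$ if $\dot\xi=f[\xi]$ a.e. The *Picard map* of $f$ is
$$(P_f\xi)(t)=\int_a^t f[\xi](s)\,ds .$$

**Envelopes.** An *envelope* is a uniformly bounded family $K=\{K(t)\}_{t\in I}$ of compact convex subsets of $\mathbb R^n$ with $\dot\xi_*(t)\in K(t)$ a.e. A field is *$K$-valued* if $f(x,t)\in K(t)$ on some tube. Given $K$, we let $\mathrm{Arc}(r)$ be the set of arcs on $I$ such that
$$\|\xi-\xi_*\|\le r,\qquad \operatorname{dist}(\dot\xi(t),K(t))\le r\ \text{ a.e.}$$
This set is convex and compact in the sup norm. An arc satisfying these inequalities on a subinterval extends to a member of $\mathrm{Arc}(r)$, by keeping $\xi-\xi_*$ constant on either side.

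**Clocks.** A *clock* is a nondecreasing Lipschitz map $\theta$ of $[0,1]$ onto $I$. For all but countably many $t$, $\theta^{-1}(t)$ is a single point. A product $L(\theta)\theta'$ is taken to be zero where $\theta'=0$.

**Cones.** A cone $C$ is a *Boltyanskii approximating cone* to $S$ at $x$ if $C=BD$, where $D$ is a closed convex cone in a Euclidean space, $B$ is linear, and there is a continuous map $\Phi$ from a neighborhood of $0$ in $D$ to $S$ with $\Phi(d)=x+Bd+o(|d|)$. The *polar* of $C$ is $C^\dagger=\{p:pv\le0\text{ for all }v\in C\}$.

**Fixed points.** We use the Kakutani–Fan–Glicksberg theorem: a set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

## III. INTEGRALLY LIPSCHITZ FIELDS AND VARIATIONAL GENERATORS

**Regularizations.** Let $K$ be an envelope and $f$ a $K$-valued field.

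*Definition 3.1:* The field $f$ is *integrally Lipschitz* if $P_f$ is Lipschitz on $\mathrm{Arc}(r)$, in the sup norm, for some $r>0$. ■

*Definition 3.2:* A *regularization* of $f$ is a sequence $\mathcal R=\{(f_j,k_j)\}$ such that, for some $r,M>0$:

- (R1) on the $r$-tube, $f_j$ is a $K$-valued field of class $C^1$ in $x$, $k_j$ is a bounded Borel function, and $|D_xf_j|\le k_j$;
- (R2) $\int_I k_j[\xi]\le M$ for all $j$ and all $\xi\in\mathrm{Arc}(r)$;
- (R3) $\sup_{\xi\in\mathrm{Arc}(r)}\int_I|f_j[\xi]-f[\xi]|\to0$. ■

*Theorem 3.3:* A $K$-valued field is integrally Lipschitz if and only if it has a regularization, and in that case mollification in $x$ provides one. With $r,M$ as in Definition 3.2, all $\xi,\zeta\in\mathrm{Arc}(r)$ satisfy
$$\int_I|f[\xi]-f[\zeta]|\le M\|\xi-\zeta\|, \tag{1}$$
$$\|\xi-\zeta\|\le e^M\|(\xi-P_f\xi)-(\zeta-P_f\zeta)\|. \tag{2}$$

In particular, solutions in the tube are unique and depend on their initial values in a Lipschitz way, however large the Lipschitz constant of $P_f$ is.

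*Proof:* Given a regularization, put $\bar k_j=\int_0^1k_j[\zeta+\lambda(\xi-\zeta)]\,d\lambda$. Since $\mathrm{Arc}(r)$ is convex, (R1)–(R3) give
$$|f[\xi]-f[\zeta]|\le\bar k_j\,|\xi-\zeta|+e_j,\qquad \int_I\bar k_j\le M,\qquad \int_I e_j\to0, \tag{3}$$
where $e_j=|f_j-f|[\xi]+|f_j-f|[\zeta]$. Integration yields (1), so $f$ is integrally Lipschitz. Gronwall's inequality, followed by $j\to\infty$, yields (2).

Conversely, let $f$ be $K$-valued on the $4r$-tube, and let $P_f$ have Lipschitz constant $M_1$ on $\mathrm{Arc}(4r)$. Let $f_j$ be the convolution of $f$ in $x$ with a smooth probability density supported in $\{|y|\le\kappa_j\}$, where $r\ge\kappa_j\to0$. Put $k_j=|D_xf_j|$. Then (R1) holds because $K(t)$ is convex.

If $\xi\in\mathrm{Arc}(2r)$ and $h$ is Lipschitz, then $\xi+\lambda h-y\in\mathrm{Arc}(4r)$ for $|y|\le r$ and small $\lambda$. Averaging the Lipschitz inequality over $y$ and letting $\lambda\to0$, we get
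$$\Big|\int_I D_xf_j[\xi]\,h\Big|\le M_1\|h\|.$$
As $h$ is arbitrary, each row of $D_xf_j[\xi]$ has $L^1$ norm at most $M_1$. Thus (R2) holds on $\mathrm{Arc}(2r)$ with $M=nM_1$, and each $f_j$ satisfies (1) there.

Averaging also gives $\|P_{f_j}\xi-P_f\xi\|\le M_1\kappa_j$. Hence the uniformly bounded functions $f_j[\xi]$ converge weakly in $L^1$ to $f[\xi]$. By weak lower semicontinuity of the norm, $f$ satisfies (1) on $\mathrm{Arc}(2r)$. Applying this to $\xi\in\mathrm{Arc}(r)$ and $\xi-y$, and averaging over $y$, we obtain $\int_I|f_j[\xi]-f[\xi]|\le M\kappa_j$. This is (R3). ■

**Generalized Jacobians.** Suppose now that $\xi_*$ is a solution of $f$. The matrices $D_xf_j$ may concentrate in time, so we take their limits in a stretched time variable.

*Definition 3.4:* $\mathcal J(\mathcal R)$ is the set of pairs $(\theta,A)$, with $\theta$ a clock and $A\in L^\infty([0,1];\mathbb R^{n\times n})$, for which there exist, along a subsequence of the indices $j$, arcs $\xi_j$ on $I$ and strictly increasing clocks $\theta_j$ such that

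- (J1) $\|\xi_j-\xi_*\|\to0$ and $\operatorname{ess\,sup}|\dot\xi_j-f_j[\xi_j]|\to0$;
- (J2) $(1+k_j[\xi_j]\circ\theta_j)\theta_j'$ is bounded in $L^\infty$, and $\theta_j\to\theta$ uniformly;
- (J3) $(D_xf_j[\xi_j]\circ\theta_j)\theta_j'\to A$ weak$^*$ in $L^\infty$. ■

**Variational generators.** For a matrix function $L$ on $I$, write
$$f^L(x,t)=f(x,t)+L(t)(x-\xi_*(t)).$$

*Definition 3.5:* Let $\xi_*$ be a solution of a field $f_*$. A *variational generator* of $f_*$ is a triple $(f,\mathcal R,\Lambda)$ such that

1. $f$ is integrally Lipschitz and $\mathcal R$ is a regularization of $f$;
2. $\Lambda$ is a bounded measurable set-valued map on $I$ whose values are nonempty compact convex sets of $n\times n$ matrices;
3. for every $\eta>0$ there is $\rho>0$ such that each $\xi\in\mathrm{Arc}(\rho)$ admits a measurable selection $L$ of $\Lambda$ with $\|P_{f_*}\xi-P_{f^L}\xi\|\le\eta\|\xi-\xi_*\|$. ■

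Taking $\xi=\xi_*$ shows that $\xi_*$ is also a solution of $f$. If $f_*$ is integrally Lipschitz, we can take $f=f_*$ and $\Lambda=\{0\}$. At the other extreme, suppose $\Lambda$ is as in item 2 and is an $L^1$ fixed-time variational generator in the sense of [1]. Then we can take $f_j(x,t)=f(x,t)=f_*[\xi_*](t)$ and $k_j=0$. Item 3 follows by measurable selection, and $A=0$.

**Examples.** The first proposition allows arbitrary measurable dependence on $t$, and hence arbitrary bounded measurable reference controls.

*Proposition 3.6:* Let $z$ be a bounded Borel $\mathbb R^l$-valued map on a tube. Assume that, for some $r>0$, the total variations of $z[\xi]$, $\xi\in\mathrm{Arc}(2r)$, are bounded. Let $f(x,t)=F(x,t,z(x,t))$ be a $K$-valued field, where $F$ is uniformly Lipschitz in $z$, and Lipschitz in $x$ with a constant that is integrable in $t$. Then $f$ is integrally Lipschitz.

*Proof:* Let $v$ bound the variations. Take distinct $\xi,\zeta\in\mathrm{Arc}(r)$ and put $d=\|\xi-\zeta\|/r$. Let $\chi$ be piecewise linear, equal to $0$ at the points $t_i=t_0+2id$ and to $1$ at the points $t_i+d$. Then $\xi+\chi(\zeta-\xi)\in\mathrm{Arc}(2r)$. Using the variation bound for this arc and for $\xi$, we find
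$$\sum_i|z[\zeta]-z[\xi]|(t_i+d)\le2v,$$
the sum being over the $i$ with $[t_i,t_i+d]\subseteq I$. Integrating in $t_0$ over one period gives $\int_I|z[\zeta]-z[\xi]|\le(4v+2\|z\|)d$. The assertion follows. ■

Bressan's condition [11] is the case where $z=f$ and $K$ is a fixed ball. For instance, $z$ can be $\sum_ic_i\mathbf 1_{\{t>\psi_i(x)\}}$, where $\sum|c_i|<\infty$ and the Lipschitz constants of the $\psi_i$ are smaller than the reciprocal of the maximal speed in $\mathrm{Arc}(2r)$.

Next we show that mollification gives a Clarke-type derivative, taken outside the integral sign.

*Proposition 3.7:* Let $\mathcal R$ be the regularization by mollification and $(\theta,A)\in\mathcal J(\mathcal R)$. For every continuous covector function $q$ and Lipschitz vector function $h$ on $I$,
$$\int_0^1q(\theta)A\,h(\theta)\,ds\le\lim_{\rho\downarrow0}\ \sup_{\xi\in\mathrm{Arc}(\rho),\ 0<\lambda\le\rho}\ \frac1\lambda\int_Iq\,\big(f[\xi+\lambda h]-f[\xi]\big).$$
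If $f$ is Lipschitz in $x$ with an integrable constant, then $A=A_0(\theta)\theta'$, where $A_0(t)$ belongs a.e. to the Clarke Jacobian $\partial_xf(\xi_*(t),t)$.

*Proof:* The left side is the limit of $\int_Iq\,D_xf_j[\xi_j]h$. This integral is the limit, as $\lambda\downarrow0$, of averages of the quotients on the right at the arcs $\xi_j-y$, $|y|\le\kappa_j$. By (J1), these arcs lie in $\mathrm{Arc}(\rho)$ for large $j$.

In the Lipschitz case, a subsequence of $D_xf_j[\xi_j]$ converges weakly in $L^1$ to some $A_0$. Its terms are averages of Jacobians at points tending to $\xi_*(t)$, so $A_0(t)\in\partial_xf(\xi_*(t),t)$ by Mazur's lemma. Finally, $\int_0^sA=\int_a^{\theta(s)}A_0$ by (J2) and (J3). ■

For layered media the generalized Jacobian is explicit, even when the layers have dense jumps or Cantor parts.

*Proposition 3.8:* Let $\xi_*$ be a solution of $f(x,t)=F(x,t,z(x,t))$, where $z_i=\beta_i\circ\psi_i$ for $i=1,\dots,l$. Assume that $F,F_x,F_z$ are continuous, the $\psi_i(x,t)$ are real $C^1$ functions, and the $\beta_i:\mathbb R\to\mathbb R$ are right-continuous and of bounded variation. Let $Z(t)$ be the product of the closed intervals with endpoints $\beta_i(\psi_i[\xi_*](t)\pm)$. Assume that
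$$\dot\psi_i:=\partial_t\psi_i+D_x\psi_i\,F>0\quad\text{at }(\xi_*(t),t,z),\text{ for all }i,\ t\in I,\ z\in Z(t).$$
Then there are an envelope and a regularization $\mathcal R$ of $f$ such that every $(\theta,A)\in\mathcal J(\mathcal R)$ satisfies
$$A=F_x\,\theta'+\sum_i\frac{F_{z_i}\,D_x\psi_i}{\dot\psi_i}\,\hat z_i' . \tag{4}$$
Here $\hat z$ is Lipschitz, $\hat z(s)\in Z(\theta(s))$, and the coefficients are evaluated at $(\xi_*(\theta),\theta,\hat z)$.

*Proof:* The graph of $Z$ is compact. Let $K(t)$ be the closed convex hull of the $\rho$-neighborhood of
$$\{F(\xi_*(t'),t',z):|t'-t|\le\rho,\ z\in Z(t')\}.$$
If $\rho$ and $r$ are small, then along every $\xi\in\mathrm{Arc}(r)$ the derivatives of the $\psi_i[\xi]$ are bounded below by a fixed positive constant.

Mollify $\beta_i$ to get $\beta_i^j$, and put
$$z_i^j=\beta_i^j\circ\psi_i,\qquad f_j=F(x,t,z^j),\qquad k_j=c\Big(1+\sum_i|(\beta_i^j)'\circ\psi_i|\Big),$$
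with $c$ large. If $(x_j,t_j)\to(\xi_*(t),t)$, all cluster points of $z^j(x_j,t_j)$ and of $z(x_j,t_j)$ lie in $Z(t)$. By compactness, $f$ and $f_j$ are therefore $K$-valued on the $r$-tube if $r$ is small and $j$ is large. Using $\psi_i[\xi]$ as the variable of integration, we obtain (R2) from $\int|(\beta^j_i)'|\le\operatorname{Var}\beta_i$, and (R3) from $\int|\beta^j_i-\beta_i|\to0$.

Let $\xi_j,\theta_j$ be as in Definition 3.4. By (J2), the functions $z^j[\xi_j]\circ\theta_j$ are uniformly Lipschitz. A subsequence converges uniformly to some $\hat z$, and $\hat z(s)\in Z(\theta(s))$. Moreover,
$$D_xf_j[\xi_j]=F_x+\sum_i\frac{F_{z_i}D_x\psi_i}{\partial_t\psi_i+D_x\psi_i\,\dot\xi_j}\ \frac d{dt}z_i^j[\xi_j].$$
After composition with $\theta_j$, the coefficients converge in $L^\infty$, by (J1). This gives (4). ■

## IV. INTEGRALLY CONTINUOUS FIELDS

**Local integral continuity.** For $V\subseteq\mathbb R^n$, a *$V$-arc* is an arc with $\dot\xi\in V$ a.e.

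*Definition 4.1:* A field $g$ is *integrally continuous at* $(x,t,v)$ if there are a relatively open neighborhood $\Omega$ of $(x,t)$ and a compact convex set $V$ such that

1. $v\in\operatorname{int}V$ and $g(\Omega)\subseteq V$;
2. for each compact interval $J$, the map $\xi\mapsto\int_Jg[\xi]$ is continuous, in the sup norm, on the $V$-arcs on $J$ with graph in $\Omega$.

We write $T_g$ for the set of $t\in(a,b)$ such that $\dot\xi_*(t)$ exists and $g$ is integrally continuous at $(\xi_*(t),t,\dot\xi_*(t))$. ■

For example, $T_g$ has full measure in $I$ if $g$ is continuous in $x$.

**Needle variations.** The following theorem takes the place of approximate continuity.

*Theorem 4.2:* Let $g$ be a field. For almost every $\tau\in T_g$, the sets $\Omega,V$ for $(\xi_*(\tau),\tau,\dot\xi_*(\tau))$ can be chosen so that, for every $R>0$,
$$\int_\tau^tg[\xi]=(t-\tau)\,g[\xi_*](\tau)+o(\delta)\qquad(\delta\downarrow0), \tag{5}$$
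uniformly over $t\in[\tau,\tau+\delta]$ and all $V$-arcs $\xi$ on $[\tau,\tau+\delta]$ with $|\xi(\tau)-\xi_*(\tau)|\le R\delta$.

*Proof:* Countably many of the open sets $\Omega\times\operatorname{int}V$ cover all points of integral continuity. Also, at almost every time, $\xi_*$ and its derivative agree with those of one of countably many $C^1$ curves. We may therefore replace $\xi_*$ by a $C^1$ curve $\zeta$ on a compact interval, with $(\zeta(t),t,\dot\zeta(t))$ in a fixed $\Omega\times\operatorname{int}V$. We treat each component of $g$ separately.

*Step 1: detours.* A *detour* over an interval $J$ is a $V$-arc on $J$ that agrees with $\zeta$ at both endpoints. Short detours stay in $\Omega$. We claim that, for a.e. $\tau$,
$$\int_{\tau-\delta}^{\tau+\delta}(g[\xi]-g[\zeta])=o(\delta)\quad\text{uniformly over detours.} \tag{6}$$
Otherwise there are $c>0$, a sign, and a set of outer measure $\mu>0$ with a Vitali cover by intervals $J$ carrying detours for which $\pm\int_J(g[\xi]-g[\zeta])\ge c|J|$. Choose finitely many disjoint such intervals, arbitrarily short and of total length at least $\mu/2$, and insert their detours into $\zeta$. The resulting $V$-arcs converge uniformly to $\zeta$, while their integrals differ from that of $\zeta$ by at least $c\mu/2$. This contradicts integral continuity.

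*Step 2: a potential.* Fix a Lebesgue point $\tau$ of $g[\zeta]$ where (6) holds, and let $v=\dot\zeta(\tau)$. Rescale by
$$x=\zeta(\tau)+\delta(y+sv),\qquad t=\tau+\delta s,\qquad G_\delta(y,s)=g(x,t)-g[\zeta](\tau).$$
The admissible velocities now form the set $V-v$, which contains a ball about $0$. The curve $\zeta$ becomes a curve $\zeta_\delta$ tending to $0$ locally uniformly. The integrals of $G_\delta$ along $\zeta_\delta$ over bounded intervals tend to $0$.

Fix a ball $Q$ about the origin of $(y,s)$-space. If $s_0$ is large and $\delta$ is small, each $p\in Q$ is joined by admissible segments to both points $(\zeta_\delta(\pm s_0),\pm s_0)$. Let $U_\delta(p)$ and $U^+_\delta(p)$ be the integrals of $G_\delta\,ds$ along the incoming and outgoing segments. For every admissible arc from $p\in Q$ to $p'\in Q$, (6) gives
$$U_\delta(p)+\int G_\delta\,ds+U_\delta^+(p')=o(1).$$
The arc reduced to the point $p'$ gives $U_\delta(p')+U_\delta^+(p')=o(1)$. Hence, uniformly over such arcs,
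$$\int G_\delta\,ds=U_\delta(p')-U_\delta(p)+o(1). \tag{7}$$

*Step 3: the potential is asymptotically constant.* Any two points $p,p'\in Q$ can be joined to a common later point by admissible segments of length $O(|p-p'|)$. Carrying out Step 2 on a larger ball, we deduce
$$|U_\delta(p)-U_\delta(p')|\le c|p-p'|+o(1)\quad\text{on }Q.$$
Thus every sequence $\delta\to0$ has a subsequence along which $U_\delta$ converges uniformly on $Q$ to a Lipschitz function $U$, and $G_\delta$ converges weak$^*$ to some $G$.

Apply (7) to parallel segments of velocity $w\in V-v$, and integrate against a test function. We get
$$\partial_sU+D_yU\,w=G$$
in the sense of distributions. The right side does not depend on $w$, and $V-v$ has interior points, so $D_yU=0$. Applying (7) to $\zeta_\delta$ shows that $U(0,s)$ is constant. So $U$ is constant on $Q$, and the left side of (7) tends to zero uniformly. For $Q$ large enough this is (5). ■

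*Remark 4.3:* Let $\chi$ be smooth and supported in $(3/4,3/2)$, with $\chi(1)=1$. Put
$$g(x,t)=\sum_{k\ge1}\chi(2^kx)\sin(4^kt).$$
Integration by parts shows that the integral of the $k$-th term along arcs of bounded speed is $O(2^{-k})$. So $g$ is integrally continuous everywhere. But $g(0,t)=0$ and $g(2^{-k},t)=\sin(4^kt)$, so no point $(0,t)$ is a point of approximate continuity in the sense of [1]. ■

## V. THE MAXIMUM PRINCIPLE

Let $\mathcal F$ be a set of fields. A *trajectory* is an arc on $I$ obtained by concatenating finitely many solutions of members of $\mathcal F$. For a control system, $\mathcal F$ consists of the fields given by the reference control and the constant controls. It may also contain fields given by feedback controls, and the reference field may be one of these.

The problem is to minimize $\varphi(\xi(b))$ over the trajectories such that
$$\xi(a)=\bar x,\qquad \xi(b)\in S,\qquad (\xi(t),t)\notin Av_i\quad(t\in I,\ i=1,\dots,m),$$
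where the $Av_i\subseteq\mathbb R^n\times I$ are the sets to be avoided.

**The technical hypotheses.**

- (H1) $\xi_*$ is a solution of some $f_*\in\mathcal F$ and satisfies the constraints. In some uniform neighborhood of $\xi_*$, no trajectory satisfying the constraints has a smaller cost.
- (H2) For some envelope $K$ and some $r>0$, $f_*$ is $K$-valued, $P_{f_*}$ is continuous on $\mathrm{Arc}(r)$, and $(f,\mathcal R,\Lambda)$ is a variational generator of $f_*$.
- (H3) For $i=1,\dots,m$, $\Gamma_i$ is a compact set of pairs $(\gamma,t)$, with $\gamma$ a covector and $t\in I$, whose sections $\Gamma_i(t)$ are convex or empty. For each $\varepsilon>0$ there is $\rho>0$ such that, whenever $|y|\le\rho$ and $(\xi_*(t)+y,t)\in Av_i$, some $\gamma$ satisfies $\gamma y\ge0$ and $\operatorname{dist}((\gamma,t),\Gamma_i)\le\varepsilon$.
- (H4) $\Gamma_0$ is a nonempty compact convex set of covectors. For each $\varepsilon>0$ there is $\rho>0$ such that, whenever $|y|\le\rho$ and $\varphi(\xi_*(b)+y)\ge\varphi(\xi_*(b))$, some $\gamma$ satisfies $\gamma y\ge0$ and $\operatorname{dist}(\gamma,\Gamma_0)\le\varepsilon$.
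- (H5) $C$ is a Boltyanskii approximating cone to $S$ at $\xi_*(b)$.

Hypothesis (H2) holds whenever $f_*$ is integrally Lipschitz. In (H4), $\Gamma_0$ can be the gradient of $\varphi$ at $\xi_*(b)$ if it exists, or the Clarke gradient if $\varphi$ is Lipschitz.

Suppose $Av_i=\{G_i>0\}$, with $G_i$ Lipschitz in $x$ uniformly in $t$. Then (H3) holds with $\Gamma_i(t)=\partial_x^>G_i(\xi_*(t),t)$, the convex hull of the limits of $x$-gradients at points of $Av_i$ tending to $(\xi_*(t),t)$. Indeed, if $G_i(\xi_*(t),t)\le0<G_i(\xi_*(t)+y,t)$, the theorems of Rademacher and Fubini give a point near the joining segment where $G_i>0$ and $D_xG_i\,y>0$. Compactness then gives (H3).

We define the Hamiltonian of $g\in\mathcal F$ by $H_g(x,p,t)=p\,g(x,t)$.

*Theorem 5.1:* Assume (H1)–(H5). Then there exist

1. a pair $(\theta,A)\in\mathcal J(\mathcal R)$ and a measurable selection $L$ of $\Lambda$,
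2. a covector $\bar\pi$, a number $\pi_0\ge0$, and $\gamma_0\in\Gamma_0$,
3. finite nonnegative Borel measures $\nu_i$ on $[0,1]$ and Borel maps $\gamma_i$ with $\gamma_i(s)\in\Gamma_i(\theta(s))$ for $\nu_i$-a.e. $s$, for $i=1,\dots,m$,

such that the following three conditions hold.

**I.** *Hamiltonian maximization:* for every $g\in\mathcal F$ and almost every $t\in T_g$,
$$H_{f_*}\big(\xi_*(t),\pi(\theta^{-1}(t)),t\big)\ \ge\ H_g\big(\xi_*(t),\pi(\theta^{-1}(t)),t\big).$$

**II.** *Transversality:* $-\bar\pi\in C^\dagger$.

**III.** *Nontriviality:* $|\bar\pi|+\pi_0+\sum_i\nu_i([0,1])=1$.

Here $\pi$ is the unique bounded solution on $[0,1]$ of
$$\pi(s)=\bar\pi-\pi_0\gamma_0-\sum_{i=1}^m\int_{[s,1]}\gamma_i\,d\nu_i+\int_s^1\pi\,\big(A+L(\theta)\theta'\big). \tag{8}$$

The coefficients of (8) are bounded. Hence $\pi\circ\theta^{-1}$ has bounded variation, and on an interval carrying no constraint measure, $\pi$ vanishes either identically or nowhere.

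*Remark 5.2:* In the setting of Proposition 3.8, suppose that only $z_i$ jumps at time $t_0$ and that $\theta^{-1}(t_0)$ carries no constraint measure. Put $H=\pi F$. On that interval, (4) and (8) give
$$(\pi,-H)'=-\frac{\pi F_{z_i}\,\hat z_i'}{\dot\psi_i}\,(D_x\psi_i,\partial_t\psi_i).$$
The jump of $(\pi,-H)$ is therefore normal to the surface of discontinuity. This is Snell's law. ■

*Remark 5.3:* A constraint multiplier can act inside a jump. Let $I=[-2,1]$, and let $f_*=(0,1)$ for $t<x_1$ and $f_*=(0,-1)$ for $t\ge x_1$. Allow an additive control in the unit disc during $[-2,-1]$. Minimize $x_1(1)-x_2(1)$, starting from $(0,-2)$, subject to $x_2\le0$.

The arc $\xi_*(t)=(0,-|t|)$ is locally optimal. Indeed, a small displacement $h$ at time $-1$ makes the maximum of $x_2$ equal to $h_1+h_2$ and the cost equal to $1-h_1-h_2$.

Here $\hat z$ runs from $0$ to $1$ on $\theta^{-1}(0)$. Condition I forces $\pi=0$ before the jump, and $\pi=(-\pi_0,\pi_0)$ after it. By (4) and (8), the constraint measure has mass $\pi_0>0$ and satisfies $\int\hat z\,d\nu_1=\pi_0/2$. It can be placed neither entirely before nor entirely after the refraction. ■

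The theorem also yields regularity of optimal controls in discontinuous media.

*Corollary 5.4:* Consider $\dot x=z(x,t)+Z(x,t)u$, $|u|\le1$, where $z$, $Z$, $Z^{-1}$ are bounded and Borel. Assume that $z$ and $Z$ have uniformly bounded variation along all arcs of speed at most some $v>\sup(|z|+|Z|)$. Let $(\xi_*,u_*)$ be a uniform local minimizer of $\varphi(\xi(b))$, with fixed initial point and no other constraints. If $\varphi$ has a nonzero gradient at $\xi_*(b)$, then $u_*$ agrees a.e. with a function of bounded variation.

*Proof:* Let $K$ be the ball of radius $\sup(|z|+|Z|)$. By Proposition 3.6, the reference field and the fields of constant controls are integrally Lipschitz. In particular, each $T_g$ has full measure. Theorem 5.1 gives $\bar\pi=0$ and $\pi_0=1$, so $\pi$ is Lipschitz and nowhere zero. Condition I, for a countable dense set of controls, shows that $u_*^{\mathsf T}$ is a.e. the normalization of $\pi(\theta^{-1})\,Z[\xi_*]$. This function has bounded variation and is bounded away from zero. ■

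## VI. PROOF OF THEOREM 5.1

**Preliminary estimates.** Choose $r$ small enough for both (H2) and Definition 3.2. Let $\mathcal L$ be the set of measurable selections of $\Lambda$. In the weak$^*$ topology it is compact, convex, and metrizable. By (3) and Gronwall's inequality, there is a constant $C_0$ with the following property.

(G) Let $\xi,\zeta\in\mathrm{Arc}(r)$, $L\in\mathcal L$, and $\lambda\in[0,1]$. If
$$\Big|\xi(t)-\zeta(t)-\lambda\int_{t'}^t\big(f^L[\xi]-f^L[\zeta]\big)\Big|\le\beta\quad\text{for }t\in[t',t''],$$
then $|\xi-\zeta|\le C_0\beta$ on $[t',t'']$.

For $\tau\in(a,b)$ put
$$\omega(\tau)=\inf_{\sigma,\rho>0}\ \liminf_{j\to\infty}\ \sup_{\xi\in\mathrm{Arc}(\rho)}\int_\tau^{\tau+\sigma}k_j[\xi].$$
Given finitely many disjoint closed intervals, take a smooth partition of unity $\{\chi_i\}$ on $I$ with $\chi_i=1$ on the $i$-th interval. If $\xi_i\in\mathrm{Arc}(\rho)$, the derivative of $\sum\chi_i\xi_i$ is
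$$\sum\chi_i\dot\xi_i+\sum\dot\chi_i(\xi_i-\xi_*).$$
So this arc lies in $\mathrm{Arc}(r)$ when $\rho$ is small. By (R2), the sum of $\omega$ over any finite set is at most $M$. Hence $\omega$ vanishes outside a countable set.

If $\omega(\tau)=0$, then by (3), for each $\eta>0$ there are $\sigma,\rho>0$ such that
$$\int_\tau^{\tau+\sigma}|f[\xi]-\dot\xi_*|\le\eta\|\xi-\xi_*\|\qquad(\xi\in\mathrm{Arc}(\rho)). \tag{9}$$

**Choice of the needles.** For $g\in\mathcal F$, let $W_g$ be the set of pairs $(\tau,\,g[\xi_*](\tau)-\dot\xi_*(\tau))$ such that $\tau\in T_g$ satisfies the conclusion of Theorem 4.2 and $\omega(\tau)=0$. Each $W_g$ has at most countably many isolated points. Let $W$ be the union, over $g$, of the sets of non-isolated points of $W_g$.

An open set meeting $W$ contains points of some $W_g$ with infinitely many different times. Using a countable base, we can therefore choose a sequence $(\tau_i,w_i)\in W_{g_i}$, with pairwise distinct $\tau_i$, whose closure contains $W$. If $W$ is empty, we use no needles below.

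Fix $N$ and $\varepsilon\in(0,1]$. Until the last step, relabel the first $N$ needles so that $\tau_1<\dots<\tau_N$, and put $\tau_0=a$, $\tau_{N+1}=b$. We choose four parameters in the following order.

- $\eta>0$ is small.
- $\sigma\le\min(\eta,\varepsilon/2)$ is so small that the windows $J_i=[\tau_i,\tau_i+\sigma]$ are disjoint, lie in $(a,b)$, and satisfy (9) for some $\rho$.
- $\delta\in(0,\sigma)$ is sufficiently small, depending on $\eta$ and $\sigma$.
- $j$ is so large that the supremum in (R3) is at most $\eta\delta$.

The constants in $O(\cdot)$ may depend on $N$ and $\varepsilon$, but not on these four parameters.

**The forced equation.** Let $\Delta=\{c\in\mathbb R^N:c_i\ge0,\ \sum c_i\le1\}$ and $e_c=\sigma^{-1}\sum_ic_iw_i\mathbf 1_{J_i}$. For $(c,L)\in\Delta\times\mathcal L$, let $\zeta_{c,L}=\xi_*+\bar h_{c,L}$ solve
$$\dot\zeta=f_j[\zeta]+L(\zeta-\xi_*)+\delta e_c,\qquad\zeta(a)=\bar x. \tag{10}$$
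As long as $|\bar h_{c,L}|\le\sqrt\delta$, the solution extends to a member of $\mathrm{Arc}(r)$, and (G) bounds $|\bar h_{c,L}|$ by $O(\delta)$. So the solution exists on all of $I$, and
$$\|\bar h_{c,L}\|=O(\delta),\qquad\|\bar h_{0,L}\|=O(\eta\delta),\qquad\zeta_{c,L}\in\mathrm{Arc}(O(\delta/\sigma)).$$
The derivative of $\bar h_{c,L}$ with respect to $c$, in the direction $c'$, is $\delta y_{c'}$, where
$$\dot y_{c'}=(D_xf_j[\zeta_{c,L}]+L)\,y_{c'}+e_{c'},\qquad y_{c'}(a)=0.$$
Since $D_xf_j$ is bounded and continuous in $x$, both $\zeta_{c,L}$ and $y_{c'}$ depend continuously on $(c,L)$ in the sup norm.

Let $B,D,\Phi$ be associated with the cone $C$, and put $\Sigma=\Delta\times\{d\in D:|d|\le1\}$. Let $E$ be the disjoint union of
$$E_0=\{(\gamma,b):\operatorname{dist}(\gamma,\Gamma_0)\le\varepsilon\}$$
and of the closed $\varepsilon$-neighborhoods $E_i$ of the $\Gamma_i$, $i\ge1$, with the time restricted to $I$.

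*Lemma 6.1:* With the parameters chosen as above, there exist $(c,L)\in\Delta\times\mathcal L$, a covector $\bar\pi$, and a measure $\nu\ge0$ on $E$ such that $|\bar\pi|+\nu(E)=1$ and
$$\bar\pi\big(y_{c'}(b)-Bd'\big)-\int_E\gamma\,y_{c'}(t)\,d\nu\le\varepsilon\qquad\text{for all }(c',d')\in\Sigma. \tag{11}$$

*Proof:* Suppose not. We construct a trajectory contradicting (H1).

*Step 1: steering the forced equation.* Fix $(c,L)$ and $q\in\mathbb R^n$ with $|q|\le\varepsilon/2$. For every $(\bar\pi,\nu)$ with $\nu\ge0$ and $|\bar\pi|+\nu(E)\le1$, the failure of (11) and homogeneity give
$$\max_{(c',d')\in\Sigma}\Big\{\bar\pi\big(y_{c'}(b)-Bd'-q\big)-\int_E\big(\gamma y_{c'}(t)+\varepsilon/2\big)\,d\nu\Big\}\ge0.$$
The expression is continuous and affine in each group of variables, and both groups range over compact convex sets. By the minimax theorem, a single $(c',d')$ makes it nonnegative for all $(\bar\pi,\nu)$. Thus $y_{c'}(b)-Bd'=q$, and $\gamma y_{c'}(t)\le-\varepsilon/2$ on $E$.

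The weaker conditions
$$|y_{c'}(b)-Bd'-q|\le\varepsilon/8,\qquad \gamma y_{c'}(t)\le-\varepsilon/4\ \text{ on }E$$
persist for nearby $(c,L,q)$ and are convex in $(c',d')$. A finite Lipschitz partition of unity therefore gives a continuous map $\Psi(c,L,q)\in\Sigma$, Lipschitz in $c$, that satisfies them everywhere.

Extend $\Psi$ in $c$ by projection onto $\Delta$, and solve $\frac{d}{ds}(c,d)=\Psi(c,L,q)$ on $[0,1]$, starting from $(0,0)$. The solution stays in $\Sigma$, because $\Sigma$ is convex and contains $0$. From now on $(c,d)$ denotes its final value, which is a continuous function of $(L,q)$. Integrating the two conditions, we find that $\bar h=\bar h_{c,L}$ satisfies
$$|\delta^{-1}\bar h(b)-Bd-q|\le\frac\varepsilon8+O(\eta),\qquad \delta^{-1}\gamma\bar h(t)\le-\frac\varepsilon4+O(\eta)\ \text{ on }E. \tag{12}$$

*Step 2: a fixed point.* Put $t_0=a$ and $t_i=\tau_i+\delta c_i$. We seek a trajectory that follows $g_i$ on $[\tau_i,t_i]$ and $f_*$ elsewhere. Let $\Omega_i,V_i$ be the sets given by Theorem 4.2 at $\tau_i$, and put
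$$v_i=\dot\xi_*(\tau_i),\qquad l_i(t)=\xi_*(\tau_i)+(t-\tau_i)v_i.$$

The unknowns are $L\in\mathcal L$, $q$ with $|q|\le\varepsilon/2$, and the following arcs, all of sup norm at most $\sqrt\delta$:

- $h_0,\dots,h_N$ on $I$, with $\dot\xi_*(t)+\dot h_i(t)\in K(t)$ a.e.;
- $n_1,\dots,n_N$, where $n_i$ is defined on $[\tau_i,\tau_i+\delta]$ and $v_i+\dot n_i\in V_i$ a.e.

They range over a compact convex set. Define
$$\hat n_i(t)=h_{i-1}(\tau_i)+\int_{\tau_i}^t\big(g_i[l_i+n_i]-v_i\big),$$
$$\hat h_i(t)=x_i+\int_{[t_i,\tau_{i+1}]\cap[a,t]}\big(f_*[\xi_*+h_i]-\dot\xi_*\big),$$
where $x_0=0$ and $x_i=l_i(t_i)+n_i(t_i)-\xi_*(t_i)$. For small $\delta$, the graph of $l_i+n_i$ lies in $\Omega_i$. So these maps are continuous in the unknowns, by (H2) and Definition 4.1.

Let $\lambda$ be the largest number in $(0,1]$ for which all $\lambda\hat h_i$ and $\lambda\hat n_i$ have norm at most $\sqrt\delta$. These scaled arcs satisfy the velocity restrictions, by convexity. We map the unknowns as follows.

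- $h_i$ goes to $\lambda\hat h_i$, and $n_i$ goes to $\lambda\hat n_i$.
- $q$ goes to the projection of $q-\delta^{-1}\big(\xi_*(b)+h_N(b)-\Phi(\delta d)\big)$ onto the ball of radius $\varepsilon/2$.
- $L$ goes to the set of $L'\in\mathcal L$ such that, for all $i$ and all $[t',t'']\subseteq[\tau_i,\tau_{i+1}]$,
$$\Big|\int_{t'}^{t''}(f_*-f^{L'})[\xi_*+h_i]\Big|\le2\eta\|h_i\|. \tag{13}$$

The last set is convex and has a closed graph. It is nonempty, as one sees by concatenating the selections given by Definition 3.5. Hence there is a fixed point.

At the fixed point, $h_i$ is constant on each side of $[t_i,\tau_{i+1}]$. By (13) and (G), with $\zeta=\xi_*$,
$$\|h_i\|\le C_0(|x_i|+2\eta\|h_i\|).$$
So $\|h_i\|\le2C_0|x_i|$ if $4C_0\eta\le1$. Also $\|n_i\|\le\|h_{i-1}\|+O(\delta)$ and $|x_i|\le\|n_i\|+O(\delta)$. By induction, all these arcs are $O(\delta)$. If $\lambda$ were less than $1$, one of them would have norm $\sqrt\delta$. Hence $\lambda=1$ for small $\delta$.

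Consequently the arc $\xi$ equal to $l_i+n_i$ on $[\tau_i,t_i]$, and to $\xi_*+h_i$ on $[t_i,\tau_{i+1}]$, is a trajectory starting at $\bar x$. Put $h=\xi-\xi_*$, so that $\|h\|=O(\delta)$.

*Step 3: comparison.* For $t\in J_i$ we have
$$h(t)=h(\tau_i)+\min(t-\tau_i,\delta c_i)\,w_i+O(\eta\delta),$$
$$\bar h(t)=\bar h(\tau_i)+\sigma^{-1}(t-\tau_i)\,\delta c_i\,w_i+O(\eta\delta).$$
On $[\tau_i,t_i]$, the first formula follows from (5) and the differentiability of $\xi_*$ at $\tau_i$. On the rest of $J_i$ it follows from (9), (13), and $\sigma\le\eta$. The second formula follows from (9), (10), and the choice of $j$.

On each interval between the windows, apply (G) to $\xi_*+h_i$ and $\zeta_{c,L}$. It bounds $|h-\bar h|$ by $C_0$ times its initial value, plus $O(\eta\delta)$. By induction, $h-\bar h=O(\eta\delta)$ outside the interiors of the windows. Inside a window, the two formulas describe the same segment up to $O(\eta\delta)$. Thus for every $t\in I$ there is $t'\in I$ with
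$$|t'-t|\le\sigma,\qquad h(t)=\bar h(t')+O(\eta\delta), \tag{14}$$
and we can take $t'=b$ when $t=b$.

*Step 4: the contradiction.* By (12), (14), and the expansion of $\Phi$,
$$\big|q-\delta^{-1}(\xi(b)-\Phi(\delta d))\big|\le\varepsilon/8+O(\eta)<\varepsilon/2.$$
So the projection in Step 2 has no effect, and the fixed point equation for $q$ says that $\xi(b)=\Phi(\delta d)\in S$.

Suppose $(\xi(t),t)\in Av_i$. For small $\delta$, (H3) gives a covector $\gamma$ with $\gamma h(t)\ge0$ and $(\gamma,t)$ within $\varepsilon/2$ of $\Gamma_i$. Then $(\gamma,t')\in E_i$, and (12), (14) give
$$\gamma h(t)\le(-\varepsilon/4+O(\eta))\,\delta<0,$$
which is impossible. So $\xi$ satisfies all the constraints. The same argument, with (H4) and $E_0$, shows that $\varphi(\xi(b))<\varphi(\xi_*(b))$. This contradicts (H1). ■

**Passage to the limit.** Apply Lemma 6.1 for each $N$, with $\varepsilon=1/N$. Write $\zeta_N$, $L_N$, $\bar\pi_N$, $\nu^N$ for the resulting objects. By taking $\delta$ small and $j=j_N$ large, we arrange that $j_N$ increases and
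$$\|\zeta_N-\xi_*\|\le1/N,\qquad|\dot\zeta_N-f_{j_N}[\zeta_N]|\le1/N\ \text{ a.e.}$$
Let $p_N$ solve
$$p_N(t)=\bar\pi_N-\int_{\{(\gamma,t')\in E\,:\,t'\ge t\}}\gamma\,d\nu^N+\int_t^bp_N\big(D_xf_{j_N}[\zeta_N]+L_N\big).$$
Integration by parts turns (11) into
$$\int_Ip_N\,e_{c'}-\bar\pi_NBd'\le1/N\qquad((c',d')\in\Sigma). \tag{15}$$

Let $\theta_N$ be the inverse of the map
$$t\longmapsto\int_a^t(1+k_{j_N}[\zeta_N])\Big/\int_a^b(1+k_{j_N}[\zeta_N]).$$
By (R2), the bound in (J2) holds. Pass to a subsequence along which the limits in (J2) and (J3) exist, $\bar\pi_N\to\bar\pi$, and $L_N\to L$ in $\mathcal L$. This defines $(\theta,A)\in\mathcal J(\mathcal R)$. Also $L_N(\theta_N)\theta_N'\to L(\theta)\theta'$ weak$^*$, since these functions are bounded and their primitives converge.

Transport $\nu^N$ by $(\gamma,t)\mapsto(\gamma,\theta_N^{-1}(t))$, and ext$\vphantom{x}$ract weak limits on each of the $m+1$ components. The supports stay in a compact set, so no mass is lost. The limit with index $0$ is carried by $\Gamma_0\times\{1\}$. Let $\pi_0$ be its mass and $\gamma_0$ its barycenter, chosen arbitrarily in $\Gamma_0$ if $\pi_0=0$. The limit with index $i\ge1$ is carried by $\{(\gamma,s):\gamma\in\Gamma_i(\theta(s))\}$. Let $\nu_i$ be its $s$-marginal and $\gamma_i(s)$ its conditional barycenter, which lies in $\Gamma_i(\theta(s))$ by convexity. This gives III. Taking $c'=0$ in (15) gives II.

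The functions $\pi_N=p_N\circ\theta_N$ solve equations of the form (8) with uniformly bounded coefficients and measures. They are therefore uniformly bounded, and their Lebesgue integral terms are uniformly Lipschitz. Along a further subsequence those terms converge uniformly. The measure terms converge along every sequence $s_N\to s<1$ such that $s$ is not an atom of any $\nu_i$. In particular, $\pi_N$ converges in $L^1$, so we can pass to the limit in its product with the weak$^*$ convergent coefficients. It follows that
$$\pi_N(s_N)\to\pi(s) \tag{16}$$
for all such sequences, where $\pi$ solves (8).

Finally, let $(\tau,w)\in W$, and suppose that $\theta^{-1}(\tau)$ is a single point $s$ which is not an atom of any $\nu_i$. This excludes only countably many $\tau$. In the original numbering of the needles, choose $i_N\le N$ with $(\tau_{i_N},w_{i_N})\to(\tau,w)$.

In (15), take $d'=0$ and let $c'$ be the coordinate vector of that needle. We obtain a time $t_N$ in its window such that $p_N(t_N)\,w_{i_N}\le1/N$. Since $t_N\to\tau$ and $\theta_N\to\theta$ uniformly, we have $\theta_N^{-1}(t_N)\to s$. By (16), $\pi(s)\,w\le0$.

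For each $g\in\mathcal F$, the pair $(\tau,\,g[\xi_*](\tau)-f_*[\xi_*](\tau))$ belongs to $W$ for almost every $\tau\in T_g$. This proves I and completes the proof. ■
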